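# EXACT CRITICS ARE RIGID: A $T^{-1}$ VERSUS $T^{-2/3}$ DICHOTOMY FOR REINFORCEMENT LEARNING IN CONTINUOUS TIME AND SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For controlled diffusions with exact critic features, deterministic policy gradients can be estimated from physical time $T$ with mean-squared error $T^{-2/3}$, and this rate is sharp for a constant actor. We determine which actors have this difficulty. Suppose that finitely many features represent the values of an open set of policies. If the parameter directions that preserve the action at some state satisfy Hörmander's bracket condition, we prove that the return is infinitely differentiable, even when the dynamics are only Lipschitz. Every nondegenerate analytic network with a trainable output layer satisfies the condition. A model-free estimator then learns the return and its derivatives, uniformly over policies, with mean-squared error $O(T^{-1})$. Its maximizer has global return loss $O(T^{-1/2})$, and $O(T^{-1})$ under gradient dominance. These rates are sharp. Conversely, an analytic actor that never satisfies the condition has an open-loop coordinate, and its worst-case rate is $T^{-2/3}$.

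## 1 INTRODUCTION

A deterministic actor improves by following the action derivative of the advantage rate (Cheng et al., 2025). Small action perturbations measure this derivative with much noise, and large ones measure it with bias. The AdvG paper (Anonymous, 2026) quantifies this tradeoff under a physical-time budget. With exact linear critic features, it obtains the rate $T^{-2/3}$ for gradient estimation and, under gradient dominance, for return loss. Its lower bounds use the actor $\mu_\phi(x)=\phi$, and it leaves the difficulty of other exact-feature classes undetermined.

We address two questions. *What does an exact critic imply about the control problem? For which actors is $T^{-2/3}$ the true statistical limit?*

**The structural challenge.** Linear critics are a standard assumption in actor–critic theory (Xiong et al., 2022; Anonymous, 2026). Realizability for *all* policies is known to constrain the model strongly (Weisz et al., 2023), but that argument modifies policies state by state. A finite-dimensional actor permits no such modification. Indeed, its values can be exactly represented while the action response remains nonparametric and nonsmooth (Section 6).

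**The statistical challenge.** Under ordinary smoothness assumptions, a derivative at a point cannot be estimated at the parametric rate. To reach that rate, we must recover the derivative from averages of the Bellman residual against fixed smooth test functions.

**Approach and contributions.** A transition observed at $(x,a)$ constrains the critic of every policy that would have chosen $a$ at $x$. As $x$ varies, these constraints form an overdetermined differential system in the *policy parameter*. We invert this system for a class of actors that we call rigid.

*Critic rigidity.* For a rigid actor, exact critic coefficients are smooth in the policy parameter, with bounds uniform over Lipschitz models. Approximate coefficients are close to smooth ones (Theorem 4.1).

*Parametric rates and global optimization.* One least-squares fit gives all the rates below (Theorem 5.1 and Corollary 5.2). It needs no action-derivative features, feature-coverage assumption, or ellipticity.

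| Criterion, with exact features | AdvG paper | Rigid actors |
|---|---|---|
| Squared gradient error | $T^{-2/3}$ at one policy | $T^{-1}$ at all policies at once |
| Squared projected gradient | $T^{-2/5}$ | $T^{-1}$ |
| Return loss, gradient dominance | $T^{-2/3}$ | $T^{-1}$ |
| Return loss, general case | not addressed | $T^{-1/2}$ |

*A classification of actors.* Outside a null set of parameters, an analytic actor is either rigid or has an open-loop coordinate. The rate $T^{-2/3}$ occurs exactly in the second case (Theorem 5.3). For a rigid actor, it can return through approximation error (Corollary 5.4).

Unlike the AdvG paper, we assume an analytic actor, resets with full support, and realizability on an open neighborhood of the policies under study. Its fixed-policy theorem assumes realizability at one policy only, so there is no conflict between the results.

## 2 PROBLEM FORMULATION

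**Control objective.** The state $X_t\in\mathbb R^{d_s}$ and action $A_t\in\mathbb R^{d_a}$ satisfy
$$dX_t=b(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dW_t,\qquad X_0\sim\nu_0 .$$
Write $X^\phi$ for the state under $A_t=\mu_\phi(X_t)$, and set
$$J(\phi)=\mathbb E\int_0^\infty e^{-\beta t}r(X^\phi_t,\mu_\phi(X_t^\phi))\,dt,\qquad J^*=\max_{\Phi}J .$$
The model $(b,\sigma,r)$ is unknown. The following data are known:

- The discount rate $\beta>0$ and the law $\nu_0$, which has full support and a finite fourth moment.
- The actor $\mu$, which is real analytic on $\mathbb R^{d_s}\times\Omega$ for a connected open set $\Omega\subset\mathbb R^d$. It is Lipschitz in $x$, locally uniformly in $\phi$.
- A compact convex set $\Phi$ and an open set $U\supset\Phi$ with compact closure in $\Omega$.
- Linearly independent features $f=(f_1,\dots,f_p)$ with bounded continuous second derivatives.

**Linear critic.** Let $\mathcal L^a$ be the generator at action $a$. Define
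$$\ell(x,a)=(\beta-\mathcal L^a)f(x),\qquad \ell_x(\phi)=\ell(x,\mu_\phi(x)),\qquad r_x(\phi)=r(x,\mu_\phi(x)).$$

**Definition 2.1 (Model class).** Fix $K$. For $0\le\varepsilon\le1$, the class $\mathfrak M(\varepsilon)$ contains the models with the following properties.

(i) The coefficients $b,\sigma$ are $K$-Lipschitz. The reward is locally Lipschitz, with $|\nabla r|\le K(1+|x|+|a|)$ almost everywhere. All three are bounded by $K$ at the origin.

(ii) $\sup_t\mathbb E|X_t^\phi|^4\le K$ for $\phi\in U$.

(iii) Some measurable $\theta:U\to\mathbb R^p$ satisfies
$$|\ell_x(\phi)^\top\theta(\phi)-r_x(\phi)|\le\varepsilon(1+|x|^2)\qquad\text{for all }x\text{ and all }\phi\in U.\tag{1}$$

For $\varepsilon=0$, equation (1) is the Bellman equation for $V^\phi=f^\top\theta(\phi)$, and the critic is *exact*. The value error $e_V$ of the AdvG paper gives (1) with $\varepsilon\le Ce_V$.

Throughout, constants may depend on the known data, on $K$, and on fixed exponents. They do not depend on the model, $\varepsilon$, $T$, or the observation interval.

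**Neutral directions.** Let $\varrho$ be the largest rank of $G=\partial_\phi\mu^\top\partial_\phi\mu$ on $\mathbb R^{d_s}\times\Omega$. Let $\lambda_1,\dots,\lambda_\varrho$ be the $\varrho$ largest eigenvalues of $G$. Denote the columns of
$$\prod_{i\le\varrho}(\lambda_iI-G(x,\phi))$$
by $Z_{x,1}(\phi),\dots,Z_{x,d}(\phi)$. The matrix is analytic, since symmetric polynomials in these eigenvalues are polynomials in the entries of $G$. Where $G$ has rank $\varrho$, it is a positive multiple of the projection onto $\ker\partial_\phi\mu_\phi(x)$. Elsewhere it vanishes.

We regard $Z_{x,l}$ as a vector field in $\phi$. Its flow preserves the action at $x$, so
$$\ell_x\text{ and }r_x\text{ are constant along the flow of }Z_{x,l}.\tag{2}$$
Let $\mathcal N(\phi)=\operatorname{span}_{x,l}Z_{x,l}(\phi)$. By analyticity, restricting $x$ to any nonempty open set gives the same span.

**Definition 2.2.** A parameter $\phi_0$ is *rigid* if $\dim\mathcal N$ is constant near $\phi_0$ and the fields $Z_{x,l}$, together with their iterated Lie brackets, span $\mathbb R^d$ at $\phi_0$. The bracket length needed is the *step*.

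An *open-loop coordinate* at $\phi_0$ is a smooth scalar function $I$ with $\nabla I(\phi_0)\ne0$ such that
$$I(\phi)=\iota(x,\mu_\phi(x))$$
for some smooth $\iota$, all $\phi$ near $\phi_0$, and all $x$ in some ball.

Both notions depend only on the actor. Rigidity is an open condition, and standard architectures satisfy it.

**Proposition 2.3.** *Let $\mu_\phi(x)=\tau(\Gamma\psi_{\phi'}(x))$, where $\phi=(\Gamma,\phi')$ and $\tau$ has invertible Jacobian. If $\psi_{\phi'}$ takes two linearly independent values, then $\phi$ is rigid with step one.*

This covers linear feedback with $d_s\ge2$ and all affine feedback. It also covers networks with analytic activations, an output bias, and a nonconstant last hidden layer.

**Physical trajectory budget.** We use the observation model of the AdvG paper. A procedure may observe paths continuously, act adaptively, and reset to $\nu_0$. Its expected total trajectory duration must be at most $T$.

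## 3 A CRITIC THAT SHARES EACH CELL ACROSS POLICIES

Suppose every point of $\Phi$ is rigid. Choose an open set $U_1\supset\Phi$ whose closure consists of rigid points of $U$ with step at most $\kappa$. Let $\pi$ be uniform on $U_1$, and let $\mathsf X$ be the closed state ball from Lemma A.1. For a target derivative order $s\ge1$, fix
$$N\text{ even},\quad N>(d_s+d)/2,\qquad k=2\kappa^2(s+2N).$$
We write $H^j$ for the usual $L^2$ Sobolev spaces.

> **Algorithm 1.**
>
> 1. Run $n=\lfloor T\rfloor$ episodes of unit duration, divided into cells of length $h$. In cell $i$, draw a fresh $\phi_i\sim\pi$ and hold $A_i=\mu_{\phi_i}(X_i)$. Record $r_i=r(X_i,A_i)$ and $\Delta_i=f(X_i)-e^{-\beta h}f(X_{i+1})$.
>
> 2. For a map $\vartheta:\mathbb R^d\to\mathbb R^p$, $0\le j\le k$, and $1\le l\le d$, form the signed measure
> $$\widehat{\mathcal R}^{j,l}(\vartheta)=\frac1n\sum_{i:\,X_i\in\mathsf X}\Big\{\Delta_i^\top(Z_{X_i,l}^j\vartheta)(\phi_i)-\mathbf 1_{j=0}\,hr_i\Big\}\,\delta_{(X_i,\phi_i)},$$
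> summing over the cells of all episodes.
>
> 3. Let $\widehat\theta$ minimize
> $$\sum_{j,l}\|\widehat{\mathcal R}^{j,l}(\vartheta)\|_{H^{-N}(\mathbb R^{d_s+d})}^2+\frac1n\|\vartheta\|^2_{H^{N+k}(\mathbb R^d)} .$$
>
> 4. Return $\widehat J=(\mathbb E_{\nu_0}f)^\top\widehat\theta$ and $\widehat\phi\in\arg\max_\Phi\widehat J$.

As in AdvG, each residual is paired with the randomization of its own cell. The terms with $j\ge1$ require the residual to remain centered when the policy moves without changing the observed action. The exploration law does not shrink with $T$.

The squared $H^{-N}$ norm of a discrete measure is a kernel quadratic form. Step 3 is therefore a ridge regression with finitely many linear observations, and it reduces to a finite linear system.

We take $1/h$ to be an integer with $\varpi(h)\le T^{-1/2}$, where $\varpi$ is the modulus in Lemma C.1. If $\nabla^2f$ is Lipschitz, any such $h\le1/T$ suffices.

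## 4 RIGIDITY AND STABILITY ANALYSIS

The case $p=1$, $\varepsilon=0$ shows the mechanism. Wherever $\ell_x\neq0$, the coefficient $\theta=r_x/\ell_x$ is constant along $Z_{x,l}$. The bracket condition then makes it locally constant. With several features, each state controls only one unknown, nonsmooth combination of the coefficients. This still forces smoothness.

**Theorem 4.1 (Critic rigidity).** *Let $\Phi'\subset U$ be a compact set of rigid parameters. For every integer $s\ge1$ and $\delta\in(0,1)$, each model in $\mathfrak M(\varepsilon)$ admits a map $\theta^\sharp$, supported in $U$, with*
$$\|\theta^\sharp\|_{C^s(\mathbb R^d)}\le C,\qquad \sup_{\Phi'}|\theta-\theta^\sharp|\le C\varepsilon^{1-\delta}.$$
*In particular, on $\mathfrak M(0)$ the functions $\theta$ and $J$ are $C^\infty$ near each rigid point of $U$, with bounds independent of the model.*

For estimation we also need to invert the population residual. Define
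$$\rho=h\sum_{i<1/h}\mathbb P(X_i\in\cdot\cap\mathsf X),$$
the state measure generated by one episode of Algorithm 1.

**Theorem 4.2 (Critic stability).** *In the setting of Section 3, every model in $\mathfrak M(1)$ and every $e\in C^k(\mathbb R^d;\mathbb R^p)$ satisfy*
$$\|e\|_{C^s(\Phi)}\le C\sum_{j=0}^k\sum_{l=1}^d\big\|(\ell_x^\top Z_{x,l}^je)\;\rho\otimes\pi\big\|_{H^{-N}} .$$

The left side measures pointwise derivatives. The right side involves only averages against smooth functions, which can be estimated at the parametric rate.

## 5 MINIMAX RATES

**Theorem 5.1 (Uniform parametric estimation).** *Suppose every point of $\Phi$ is rigid. For $T\ge1$, Algorithm 1 satisfies*
$$\sup_{\mathfrak M(0)}\mathbb E\Big[\|\widehat\theta-\theta\|^2_{C^s(\Phi)}+\|\widehat J-J\|^2_{C^s(\Phi)}\Big]\le\frac CT .$$
*For every $\delta\in(0,1)$, the same algorithm satisfies*
$$\sup_{\mathfrak M(\varepsilon)}\mathbb E\sup_\Phi|\widehat J-J|^2\le C\big(T^{-1}+\varepsilon^{2-2\delta}\big).$$

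Let $\mathcal G_\lambda(\phi)=\lambda^{-1}\{\Pi_\Phi(\phi+\lambda\nabla J(\phi))-\phi\}$ be the projected gradient. *Gradient dominance* means that $|\mathcal G_\lambda|^2\ge c_0(J^*-J)$ on $\Phi$ for fixed $\lambda,c_0>0$.

**Corollary 5.2 (Policy optimization).** *In the setting of Theorem 5.1:*

(a) *On $\mathfrak M(\varepsilon)$, $\ \mathbb E[J^*-J(\widehat\phi)]\le C(T^{-1/2}+\varepsilon^{1-\delta})$.*

(b) *On $\mathfrak M(0)$, $\ \mathbb E|\mathcal G_\lambda(\widehat\phi)|^2\le C/T$.*

(c) *On the gradient-dominant models in $\mathfrak M(0)$, $\ \mathbb E[J^*-J(\widehat\phi)]\le C/T$.*

*For one fixed choice of known data with a linear feedback actor, no procedure improves these orders in $T$ on exact models. The same holds for the order $T^{-1}$ in gradient estimation.*

We next classify actors at the action smoothness used in the AdvG paper. Let $\mathfrak M_3\subset\mathfrak M(0)$ contain the models for which $b,\sigma,r$ are $C^3$ in the action, with second and third action derivatives bounded by $K$. For a class $\mathfrak C$, define
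$$\mathsf R_T(\phi;\mathfrak C)=\inf_{\text{procedures}}\ \sup_{\mathfrak C}\ \mathbb E|\widehat g-\nabla J(\phi)|^2 .$$

**Theorem 5.3 (Dichotomy).** *Fix the actor, $\beta$, and $\nu_0$. There is an open set $\Omega_0\subset\Omega$ of full measure for which exactly one alternative holds.*

(R) *Every $\phi\in\Omega_0$ is rigid, and $\mathsf R_T(\phi;\mathfrak M_3)=O(T^{-1})$ for every choice of $f$, $K$, and $U\ni\phi$.*

(O) *Every $\phi\in\Omega_0$ has an open-loop coordinate. Here $\mathsf R_T(\phi;\mathfrak M_3)=O(T^{-2/3})$ for every such choice, and $\mathsf R_T(\phi;\mathfrak M_3)=\Theta(T^{-2/3})$ for some choice with two features.*

For rigid actors, approximation error interpolates between the two rates.

**Corollary 5.4 (The price of an inexact critic).** *Let $\mathfrak C_\varepsilon$ contain the models in $\mathfrak M(\varepsilon)$ with $\|J\|_{C^3(U)}\le K$. At a rigid $\phi\in U$, for every $\delta\in(0,1)$ and large $T$,*
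$$\mathsf R_T(\phi;\mathfrak C_\varepsilon)\le C\big(T^{-1}+\min\{\varepsilon^{4/3-\delta},T^{-2/3}\}\big).$$
*For the data in the last assertion of Corollary 5.2,*
$$\mathsf R_T(0;\mathfrak C_\varepsilon)\ge c\big(T^{-1}+\min\{\varepsilon^{4/3},T^{-2/3}\}\big).$$

## 6 EXAMPLES

**Open-loop coordinates.** The actor $\mu_\phi(x)=\phi$ has the coordinate $\iota(x,a)=a$. The scalar gain $\mu_\phi(x)=\phi x$ has $\iota(x,a)=a/x$. Adding an intercept to the latter makes it rigid.

**Brackets matter.** For a scalar state, let
$$\mu_\phi(x)=(\phi_2-\phi_1x,\ \phi_3-\tfrac12\phi_1^2x).$$
The neutral direction at $x$ is $\partial_1+x(\partial_2+\phi_1\partial_3)$. These directions span only a plane, but their brackets supply $\partial_3$, so every parameter is rigid. Replacing $\frac12\phi_1^2$ by $\phi_1$ creates the open-loop coordinate $a_1-a_2$.

**Rigid classes can be nonparametric.** Let $d_s\ge2$, $\mu_\phi(x)=\phi^\top x$, and $f(x)=x$. Set $b=(\beta-g(x,a))x$ and $r=g(x,a)a$, where $g-\beta-1$ is any compactly supported Lipschitz function. Let $\sigma$ be bounded and Lipschitz. Then $\theta(\phi)=\phi$ is exact, while the advantage rate $g(x,a)(a-\phi^\top x)$ need not be differentiable.

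## 7 CONCLUSION

With an exact critic, the worst-case difficulty of deterministic policy gradients is decided by the actor. For standard feedback architectures, the return can be learned at the parametric rate and optimized globally.

The results also show how strong exactness is. For a given network, few models may satisfy it, and the bounds with $\varepsilon>0$ are then the relevant ones. Our constants come from compactness and may grow rapidly with $d$ and $p$. We make no claim about the cost of maximizing $\widehat J$, or about the rate of the AdvG iteration itself.

## A PROPERTIES OF THE CRITIC AND THE ACTOR

For $x$ in a bounded set and $\phi\in U$, the functions $\ell_x(\phi)$ and $r_x(\phi)$ are bounded, equicontinuous, and Lipschitz in $\phi$, uniformly over the class. Globally, $|\ell_x(\phi)|\le C(1+|x|^2)$.

**Lemma A.1.** *There is a closed ball $\mathsf X$ such that, for all models in $\mathfrak M(\varepsilon)$, all $\phi,\phi'\in U$, and all $u\in\mathbb R^p$,*
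$$\max_{x\in\mathsf X}|\ell_x(\phi)^\top u|\ge c|u|,\tag{3}$$
$$|\theta(\phi)|\le C,\qquad|\theta(\phi)-\theta(\phi')|\le C(|\phi-\phi'|+\varepsilon),\tag{4}$$
$$|J(\phi)-(\mathbb E_{\nu_0}f)^\top\theta(\phi)|\le C\varepsilon.\tag{5}$$

*Proof.* Itô's formula and the fourth-moment bound give
$$f(X_0)^\top u=\mathbb E\Big[\int_0^\infty e^{-\beta t}\ell_{X^\phi_t}(\phi)^\top u\,dt\,\Big|\,X_0\Big].$$
Taking $u=\theta(\phi)$ and using (1) proves (5).

Linear independence and full support give $\mathbb E_{\nu_0}|f^\top u|\ge c|u|$. Splitting the integral at $|X^\phi_t|=R$ therefore yields
$$c|u|\le\beta^{-1}\max_{|x|\le R}|\ell_x(\phi)^\top u|+CR^{-2}|u| .$$
A large $R$ proves (3).

For (4), apply (3) to $u=\theta(\phi)$ and to $u=\theta(\phi)-\theta(\phi')$. Then use (1) and the Lipschitz bounds. ∎

*Proof of Proposition 2.3.* Choose $x,x'$ with $\psi_{\phi'}(x),\psi_{\phi'}(x')$ linearly independent. At both states $\partial_\phi\mu$ has full rank $d_a$, so both kernels lie in $\mathcal N(\phi)$.

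A vector orthogonal to $\mathcal N(\phi)$ thus equals both $\partial_\phi\mu_\phi(x)^\top u$ and $\partial_\phi\mu_\phi(x')^\top u'$ for some $u,u'$. Its $\Gamma$-block is
$$v\,\psi_{\phi'}(x)^\top=v'\,\psi_{\phi'}(x')^\top,$$
where $v,v'$ are invertible linear images of $u,u'$. Independence forces $v=0$, so the vector vanishes. Hence $\mathcal N=\mathbb R^d$ at $\phi$, and by continuity near $\phi$. ∎

**Lemma A.2.** *There is an open set $\Omega_0\subset\Omega$ of full measure on which either every parameter is rigid or every parameter has an open-loop coordinate. No parameter has both properties.*

*Proof.* Let $\operatorname{Lie}(\phi)$ be the span at $\phi$ of the fields $Z_{x,l}$ and their iterated brackets. Fix a state $x_0$ at which $\partial_\phi\mu$ attains rank $\varrho$ for some parameter.

Each of $\dim\mathcal N(\phi)$, $\dim\operatorname{Lie}(\phi)$, and $\operatorname{rank}\partial_\phi\mu_\phi(x_0)$ is maximal wherever a suitable nonzero analytic minor does not vanish. Let $\Omega_0$ be the set where all three minors are nonzero.

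If $\dim\operatorname{Lie}=d$ on $\Omega_0$, every point of $\Omega_0$ is rigid. Otherwise, near any $\phi_0\in\Omega_0$, Frobenius' theorem gives $I$ with $\nabla I\ne0$ and $Z_{x,l}I=0$ for all $x,l$. Near $(x_0,\phi_0)$, the map $(x,\phi)\mapsto(x,\mu_\phi(x))$ has constant rank, and $I$ is locally constant on its fibers. The constant rank theorem supplies $\iota$.

Finally, an open-loop coordinate satisfies $Z_{x,l}I=0$ for $x$ in a ball, and hence for all $x$ by analyticity. All brackets then annihilate $I$, which excludes rigidity. ∎

## B INVERTING THE BELLMAN EQUATION IN POLICY SPACE

We first prove an algebraic identity for frozen coefficients. We then turn it into a local inverse that tolerates nonsmooth coefficients.

### B.1 An algebraic lemma

Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $y_1,\dots,y_m$, graded by degree. Let $\mathcal J$ be the two-sided ideal generated by their brackets of length $\kappa+1$.

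**Lemma B.1.** *Let $\mathcal S\subset\mathbb R^m\times\mathbb R^p$ and $k\ge1$. Suppose that for all nonzero $\xi\in\mathbb C^m$ and $u\in\mathbb C^p$, some $(c,w)\in\mathcal S$ has $(c^\top\xi)(w^\top u)\ne0$. Then, modulo $\mathcal J$, every homogeneous row in $\mathcal A^{1\times p}$ of sufficiently large degree is a left $\mathcal A$-combination of the rows $(c^\top y)^kw^\top$, $(c,w)\in\mathcal S$.*

*Proof.* We work over $\mathbb C$ and take real parts at the end. The quotient $\mathcal A/\mathcal J$ is the enveloping algebra of the free nilpotent Lie algebra of step $\kappa$.

Consider more generally a finite-dimensional graded Lie algebra $\mathfrak h$ generated by its first layer, with basis $y_1,\dots,y_m$. Let $M$ be the quotient of $\mathcal U(\mathfrak h)^{1\times p}$ by the left submodule generated by the stated rows. Since $M$ is graded, it suffices to prove $\dim M<\infty$. We use induction on $\dim\mathfrak h$.

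Suppose $\mathfrak h$ is abelian. The rows have rank $p$ at every $\xi\ne0$, so their $p\times p$ minors have no common zero except the origin. Each minor annihilates $M$ by Cramer's rule. By the Nullstellensatz, a power of each $y_i$ also annihilates $M$. Thus $\dim M<\infty$.

Otherwise, choose $z\neq0$ in the top layer. It is central and is a sum of commutators. The quotient $M/zM$ is the corresponding module for $\mathfrak h/\mathbb Cz$, so it is finite-dimensional. Lifting a homogeneous basis and inducting on degree shows that $M$ is finitely generated over $\mathbb C[z]$.

Now $\mathfrak h$ acts linearly on the finite-dimensional $\mathbb C(z)$-vector space $M'=M\otimes_{\mathbb C[z]}\mathbb C(z)$. As a sum of commutators, $z$ has trace zero on $M'$. As a scalar, it has trace $z\dim M'$. Hence $M'=0$. So $M$ is a finitely generated torsion module over $\mathbb C[z]$, and is finite-dimensional over $\mathbb C$. ∎

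### B.2 Sobolev spaces for the neutral fields

Fix a rigid $\phi_0\in U$ of step at most $\kappa$. Near $\phi_0$, choose a frame $Y_1,\dots,Y_m$ of $\mathcal N$ from among the neutral fields. Then
$$Z_{x,l}=c_l(x,\phi)^\top Y$$
with smooth coefficients $c_l$, and brackets of the $Y_i$ of length at most $\kappa$ span $\mathbb R^d$.

Place a neighborhood of $\phi_0$ in a torus. Multiply the $Y_i$ by a cutoff equal to one on a small open ball about $\phi_0$. Append the coordinate fields, multiplied by a function that vanishes near $\phi_0$ and is positive outside that ball. The enlarged family has step at most $\kappa$ everywhere and is unchanged near $\phi_0$.

Fix $1<q<\infty$. For $j\ge0$, let $S^j$ be the completion of $C^\infty$ under
$$\|u\|_j=\sum_{|I|\le j}\|Y^Iu\|_{L^q},$$
where $I$ ranges over words in the enlarged family. Let $S^{-j}$ be the dual of the corresponding space for the conjugate exponent $q'$.

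An operator $\sum_{|I|\le i}a_IY^I$ with smooth coefficients is said to have *order* $i$. It maps $S^j$ to $S^{j-i}$ for every integer $j$. Expressing the coordinate fields through brackets, and using duality, gives
$$W^{j,q}\subset S^j,\qquad S^{\kappa j}\subset W^{j,q},\qquad W^{-j,q}\subset S^{-\kappa j}\qquad(j\ge0).\tag{6}$$

We use the following estimates of Rothschild and Stein (1976); see also Bramanti and Brandolini (2022). For smooth bracket-generating fields on a compact manifold and $1<q<\infty$, there is $\delta_0>0$ such that every smooth $u$ satisfies
$$\|u\|_{W^{\delta_0,q}}\le C\|u\|_1,\qquad\|u\|_{j+2}\le C_j\Big(\Big\|\sum_iY_i^2u\Big\|_j+\|u\|_0\Big)\quad(j\ge0).$$
We need three consequences.

**(a) Interpolation.** The inclusion $S^{j+1}\subset S^j$ is compact for $j\ge0$. Hence $\|u\|_j\le t\|u\|_{j+1}+C_t\|u\|_0$ for every $t>0$.

**(b) Inversion.** The operator $\Lambda=1+\sum_iY_i^*Y_i$ is an isomorphism $S^{j+2}\to S^j$ for every even integer $j$.

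Indeed, $\Lambda$ is a bijection of $C^\infty$ by Lax–Milgram and Hörmander's (1967) hypoellipticity theorem. Testing against $|u|^{q-2}u$ gives $\|u\|_0\le\|\Lambda u\|_0$. The second estimate above, with (a) absorbing the first-order terms, proves the claim for $j\ge0$. Duality gives $j\le-2$.

**(c) Small supports.** If $v$ is supported in a ball of radius $t$ about $\phi_0$ and $j\ge0$, then
$$\|v\|_{j-1}\le o(1)\|v\|_j\qquad(t\to0).$$
The unit ball of $S^1$ is relatively compact in $L^q$, so its members have uniformly small $L^q$ norm on small balls. For $j\ge1$, apply this to $Y^Iv$ with $|I|<j$. For $j=0$, apply it to the dual test functions with exponent $q'$.

### B.3 The local inverse

Let $\mathcal P$ be a weakly compact set of subprobability measures, each with support $\mathsf X$. Fix an even $k\ge2$. For $\rho\in\mathcal P$ and $\alpha=(\chi,l)$ with $\chi\in C_c^\infty(\mathbb R^{d_s})$, define
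$$\mathcal D_\alpha u=\int\chi(x)\,Z_{x,l}^k(\ell_x^\top u)\,\rho(dx)$$
for $\mathbb R^p$-valued $u$ supported near $\phi_0$. Derivatives are distributional, and $\mathcal D_\alpha$ is bounded from $S^0$ to $S^{-k}$.

**Proposition B.2.** *There are a ball $O$ about $\phi_0$, finitely many indices $\alpha$, and a constant $C$ with the following property. For every model in $\mathfrak M(1)$ and every $\rho\in\mathcal P$, there are linear operators $\mathcal H,\mathcal B_\alpha$ such that*
$$u=\mathcal H\sum_\alpha\mathcal B_\alpha\mathcal D_\alpha u\qquad\text{for all }u\in L^q\text{ supported in }O.\tag{7}$$
*The norms of $\mathcal H$ on $S^0$ and on $S^k$ are at most $C$. So are the norms of $\mathcal B_\alpha:S^{j-k}\to S^j$ for even $0\le j\le k$.*

*Proof.* By Arzelà–Ascoli, the pairs $(x\mapsto\ell_x(\phi_0),\rho)$ have compact closure in $C(\mathsf X)\times\mathcal P$. It suffices to treat a neighborhood of each point $(\ell^0,\rho^0)$ of this closure and then take a finite subcover.

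*Frozen coefficients.* Define the homogeneous rows
$$P_\alpha(y)=\int\chi(x)\,\big(c_l(x,\phi_0)^\top y\big)^k\,\ell^0(x)^\top\rho^0(dx).$$
Their linear span contains $(c_l(x,\phi_0)^\top y)^k\ell^0(x)^\top$ for every $x\in\mathsf X$. To see this, take a linear functional annihilating every $P_\alpha$. Applied to these rows, it gives a continuous function of $x$ that vanishes $\rho^0$-almost everywhere, and therefore on $\mathsf X$.

The pairs $(c_l(x,\phi_0),\ell^0(x))$ satisfy the hypothesis of Lemma B.1. Indeed, (3) passes to $\ell^0$, so for $u\in\mathbb C^p\setminus\{0\}$ the function $\ell^0(x)^\top u$ is nonzero on an open set. On that set the vectors $c_l(x,\phi_0)$ span $\mathbb R^m$.

For a large $L$, the lemma therefore gives a finite identity
$$\Big(-\sum_{i\le m}y_i^2\Big)^LI_p\equiv\sum_\alpha Q_\alpha(y)P_\alpha(y)\pmod{\mathcal J},$$
where the columns $Q_\alpha$ are homogeneous of degree $2L-k$.

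Substitute $Y_i$ for $y_i$. A bracket of length $\kappa+1$ is a vector field, so it has order at most $\kappa$. Thus elements of $\mathcal J$ of degree $2L$ become operators of order $2L-1$.

Set $\mathcal B_\alpha=\Lambda^{-L}Q_\alpha(Y)$, which has the stated bounds by (b). For smooth $v$ supported near $\phi_0$, we obtain
$$v-\sum_\alpha\mathcal B_\alpha\mathcal D_\alpha v=\Lambda^{-L}Ev-\sum_\alpha\mathcal B_\alpha\{\mathcal D_\alpha-P_\alpha(Y)\}v,\tag{8}$$
where $E$ is a fixed operator of order $2L-1$.

*The error is small on both $S^0$ and $S^k$.* Let $v$ be supported in the ball of radius $t$ about $\phi_0$, and let $j\in\{0,k\}$. Here $o(1)$ refers to the joint limit $t\to0$ and $(\ell_\cdot(\phi_0),\rho)\to(\ell^0,\rho^0)$.

By (b) and (c),
$$\|\Lambda^{-L}Ev\|_j\le C\|v\|_{j-1}\le o(1)\|v\|_j.$$
For the other term, put $e_x=\ell_x-\ell^0(x)$ and write
$$\{\mathcal D_\alpha-P_\alpha(Y)\}v=\int\chi\,Z^k_{x,l}(e_x^\top v)\,d\rho+\sum_{|I|\le k}a_IY^Iv .$$

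The rows $a_I$ have derivatives of every order bounded uniformly in $\rho$. For $|I|=k$, they are $o(1)$ on the ball. This bounds the last sum in $S^0$. Commuting the top-order coefficients inside $Y^I$ bounds it in $S^{-k}$. In both cases, (c) gives
$$\Big\|\sum_Ia_IY^Iv\Big\|_{j-k}\le o(1)\|v\|_j+C\|v\|_{j-1}\le o(1)\|v\|_j .$$

The coefficient $e_x$ is uniformly $o(1)$ on the ball, but it is only Lipschitz. By (2), however, $Z_{x,l}e_x=0$ as a distribution. Therefore
$$Z^k_{x,l}(e_x^\top v)=e_x^\top Z_{x,l}^kv.\tag{9}$$
The left side has $S^{-k}$ norm at most $o(1)\|v\|_0$. The right side has $S^0$ norm at most $o(1)\|v\|_k$. Neither bound differentiates the model.

We can thus fix $t$ and a neighborhood of $(\ell^0,\rho^0)$ on which (8) has $S^j$ norm at most $\frac18\|v\|_j$, for $j=0$ and $j=k$.

*Removing the error.* Take a cutoff $0\le\zeta\le1$ supported in this ball and equal to one on a smaller ball $O$. Define
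$$\mathcal Eu=\zeta u-\sum_\alpha\mathcal B_\alpha\mathcal D_\alpha(\zeta u).$$
Since $\|\zeta u\|_k\le\|u\|_k+C\|u\|_{k-1}$, property (a) and density give
$$\|\mathcal Eu\|_0\le\tfrac18\|u\|_0,\qquad\|\mathcal Eu\|_k\le\tfrac14\|u\|_k+C_1\|u\|_0 .$$
Hence $\mathcal E$ has norm at most $\frac12$ on $S^0$, and also on $S^k$ with the equivalent norm $\|u\|_k+4C_1\|u\|_0$. The operator $\mathcal H=\sum_{i\ge0}\mathcal E^i$ is bounded on both spaces.

For $u$ supported in $O$, we have $(1-\mathcal E)u=\sum_\alpha\mathcal B_\alpha\mathcal D_\alpha u$. This proves (7). ∎

### B.4 Proof of Theorem 4.1

Let $\kappa$ bound the step on $\Phi'$. Take $k=2\kappa(s+1)$ and $q>d$ with $q/(q+d)\ge1-\delta$. Let $\mathcal P$ contain only the uniform law on $\mathsf X$.

Cover $\Phi'$ by finitely many balls from Proposition B.2, each contained in $U$. Choose smooth functions $\zeta_i$ supported in these balls that sum to one near $\Phi'$.

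Put $g_x=\ell_x^\top\theta-r_x$. By (2),
$$\mathcal D_\alpha(\zeta_i\theta)=\int\chi\,r_x\,Z_{x,l}^k\zeta_i\,d\rho+\int\chi\,Z_{x,l}^k(\zeta_ig_x)\,d\rho .$$
The first term is bounded in $S^0$. By (1), the second has $S^{-k}$ norm at most $C\varepsilon$. Formula (7) therefore gives
$$\zeta_i\theta=u_i+v_i,\qquad\|u_i\|_k\le C,\qquad\|v_i\|_{L^q}\le C\varepsilon .$$

Multiply $u_i$ and $v_i$ by a cutoff supported in the ball and equal to one on $\operatorname{supp}\zeta_i$. Set $\theta^\sharp=\sum_iu_i$. By (6) and Sobolev embedding, $\|\theta^\sharp\|_{C^s}\le C$.

On a fixed neighborhood of $\Phi'$, the difference $v=\theta-\theta^\sharp$ is bounded and has $L^q$ norm at most $C\varepsilon$. By (4),
$$|v(\phi)-v(\phi')|\le C_0(|\phi-\phi'|+\varepsilon).$$
Suppose $a=|v(\phi)|>4C_0\varepsilon$ at some $\phi\in\Phi'$. Then $|v|\ge a/2$ on a ball of radius $ca$, so $a^{1+d/q}\le C\varepsilon$. In either case, $|v(\phi)|\le C\varepsilon^{1-\delta}$.

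For the final assertion, take $\Phi'$ to be a small closed ball, let $s$ be arbitrary, and use (5). ∎

## C STATISTICAL UPPER BOUNDS

### C.1 Sampling noise

Define the $\mathbb R^{p+1}$-valued measures
$$\widehat\Xi=\frac1n\sum_{i:\,X_i\in\mathsf X}(\Delta_i,hr_i)\,\delta_{(X_i,\phi_i)},\qquad\Xi=(\ell_x(\phi),r_x(\phi))\,\rho(dx)\pi(d\phi),$$
and let $\eta=\|\widehat\Xi-\Xi\|_{H^{-N}}$.

**Lemma C.1.** *The measures $\rho$ generated by Algorithm 1 lie in one set $\mathcal P$ as in Section B.3, independent of the model and $h$. Moreover,*
$$(\mathbb E\eta^4)^{1/4}\le C\{n^{-1/2}+\varpi(h)\},$$
*where $\varpi$ is independent of the model and $\varpi(h)\to0$ as $h\to0$. If $\nabla^2f$ is Lipschitz, one may take $\varpi(h)=\sqrt h$.*

*Proof.* Let $Q\subset\mathsf X$ be a closed ball of positive radius. The initial state lies in the concentric ball of half the radius with positive probability. The coefficients are uniformly bounded while the state is in $Q$. By Doob's inequality, the state then stays in $Q$ for a fixed time $t_Q\in(0,1]$ with probability at least $1/2$.

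At least $t_Q/h$ cells start within that time, so $\rho(Q)\ge c_Q>0$. The subprobability measures on $\mathsf X$ satisfying all these inequalities form the required weakly compact set.

Next condition on the past, including $\phi_i$, with $X_i\in\mathsf X$. Itô's formula gives
$$\Delta_i=\int_0^he^{-\beta t}\ell(X_{ih+t},A_i)\,dt+\text{a centered stochastic integral}.$$
The starting state and action are bounded, and the coefficients grow linearly. Standard moment bounds show that $\Delta_i$ has conditional $L^4$ norm at most $C\sqrt h$. Equicontinuity and quadratic growth of $\ell$ give conditional mean
$$h\ell(X_i,A_i)+O(h\varpi(h)).$$
When $\nabla^2f$ is Lipschitz, $\ell$ is locally Lipschitz with polynomially growing constant. This gives $\varpi(h)=\sqrt h$.

Point masses have a fixed finite $H^{-N}$ norm. One episode's contribution is a bounded sum of conditional means, plus a martingale with $1/h$ increments of $L^4$ norm $O(\sqrt h)$. Burkholder's inequality in Hilbert space bounds its fourth moment.

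Since $\phi_i$ is independent of $X_i$, the mean of this contribution is within $C\varpi(h)$ of $\Xi$. Averaging $n$ independent episodes completes the proof. ∎

### C.2 Proof of Theorem 4.2

Apply Proposition B.2 with $q=2$ and the set $\mathcal P$ from Lemma C.1. Put $s'=s+N$. By (6) and the choice of $k$,
$$H^{-N}\subset S^{-\kappa N}\xrightarrow{\ \mathcal B_\alpha\ }S^{k-\kappa N}\subset H^{\kappa s'} .$$
The operator $\mathcal H$ is bounded on $L^2$ and, by (6), from $H^k$ to $H^{k/\kappa}$. Interpolation makes it bounded from $H^{\kappa s'}$ to $H^{s'}\subset C^s$. Thus, for a cutoff $\zeta$ supported in $O\cap U_1$, formula (7) gives
$$\|\zeta e\|_{C^s}\le C\sum_\alpha\|\mathcal D_\alpha(\zeta e)\|_{H^{-N}} .$$

For a test function $\varphi$, property (2) and Leibniz' rule yield
$$\langle\mathcal D_\alpha(\zeta e),\varphi\rangle=|U_1|\sum_{j=0}^k\binom kj\iint\big[\chi\,\varphi\,Z_{x,l}^{k-j}\zeta\big]\,\ell_x^\top Z^j_{x,l}e\;d\rho\,d\pi .$$
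Each bracketed function has $H^N(\mathbb R^{d_s+d})$ norm at most $C\|\varphi\|_{H^N}$. Summing over a finite partition of unity near $\Phi$ proves the theorem. ∎

### C.3 Proof of Theorem 5.1

Define the population residuals
$$\mathcal R^{j,l}(\vartheta)=(\ell_x^\top Z_{x,l}^j\vartheta-\mathbf 1_{j=0}r_x)\,\rho\otimes\pi .$$
Write $\|\mathcal R\|$ for the Euclidean combination of their $H^{-N}$ norms.

The measure $\widehat\Xi-\Xi$ is supported in a fixed compact set. After a cutoff, $Z_{x,l}^j\vartheta$ has $H^N$ norm at most $C\|\vartheta\|_{H^{N+k}}$. Since $H^N(\mathbb R^{d_s+d})$ is an algebra,
$$\|\widehat{\mathcal R}(\vartheta)-\mathcal R(\vartheta)\|\le C\eta\,(1+\|\vartheta\|_{H^{N+k}}).\tag{10}$$

*A smooth comparator.* Apply Theorem 4.1 on a compact rigid neighborhood of $\overline{U}_1$, with exponent $\delta/2$ and smoothness $s_1\ge\max\{N+k,2k/\delta\}$. For $x\in\mathsf X$, the function $\ell_x^\top\theta^\sharp-r_x$ is $O(\varepsilon^{1-\delta/2})$ on that neighborhood.

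Restrict this function to a flow line of $Z_{x,l}$ starting in $U_1$, for a fixed short time. By (2), its $j$th derivative is $\ell_x^\top Z_{x,l}^j\theta^\sharp$ for $1\le j\le s_1$. These derivatives are bounded. On an interval, the Landau–Kolmogorov inequality states that
$$\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/s_1}\|g\|_{C^{s_1}}^{j/s_1}.$$
For $j\le k$, the right side is at most $C\varepsilon^{1-\delta}$. Hence $\|\mathcal R(\theta^\sharp)\|\le C\varepsilon^{1-\delta}$.

*The fitted critic.* Put $a=\eta+n^{-1/2}+\varepsilon^{1-\delta}$. Comparing the objective at $\widehat\theta$ and $\theta^\sharp$ gives
$$\|\widehat{\mathcal R}(\widehat\theta)\|+n^{-1/2}\|\widehat\theta\|_{H^{N+k}}\le Ca .$$
Theorem 4.2 and (10) now imply
$$\|\widehat\theta-\theta^\sharp\|_{C^s(\Phi)}\le C\|\mathcal R(\widehat\theta)-\mathcal R(\theta^\sharp)\|\le Ca(1+\sqrt n\,\eta).$$
By Lemma C.1 and Cauchy–Schwarz,
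$$\mathbb E\|\widehat\theta-\theta^\sharp\|_{C^s(\Phi)}^2\le C(T^{-1}+\varepsilon^{2-2\delta}).\tag{11}$$
For $\varepsilon=0$, we have $\theta^\sharp=\theta$ near $\Phi$. Both assertions now follow from (11), (5), and Theorem 4.1. ∎

### C.4 Upper bounds in Corollary 5.2

Since $\widehat\phi$ maximizes $\widehat J$,
$$J^*-J(\widehat\phi)\le2\sup_\Phi|\widehat J-J|,$$
which gives (a).

Optimality also gives $\Pi_\Phi(\widehat\phi+\lambda\nabla\widehat J(\widehat\phi))=\widehat\phi$. Projection is nonexpansive, so
$$|\mathcal G_\lambda(\widehat\phi)|\le\sup_\Phi|\nabla\widehat J-\nabla J|.$$
This gives (b), and gradient dominance then gives (c). ∎

## D LOWER BOUNDS AND THE DICHOTOMY

The testing argument and the scaled bump below come from Section D.4 of the AdvG paper.

**Lemma D.1.** *Suppose two models have identity diffusion matrix and the same reward, and their drifts differ by at most $\frac12T^{-1/2}$ everywhere. Let $L_\pm$ be nonnegative losses with $L_++L_-\ge a$ at every output. Then every procedure with budget $T$ has expected loss at least $3a/8$ in one of the models.*

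*Proof.* Truncate the number of episodes and the total time. Since the drift difference is bounded, Girsanov's theorem bounds the relative entropy of the retained data by
$$\tfrac12\|b_+-b_-\|_\infty^2T\le\tfrac18.$$
Relative entropy is continuous along increasing $\sigma$-fields, so the bound also holds without truncation. By Pinsker's inequality, the total variation distance is at most $1/4$. Thus $\mathbb E_+L_++\mathbb E_-L_-\ge3a/4$. ∎

Fix $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le1$ and $\psi'(0)=1$. For $0<t\le1$, set
$$F_\pm(u)=\pm t^3\psi(u/t).$$
These functions have uniformly bounded $C^3$ norms, and $F_\pm'(0)=\pm t^2$.

### D.1 Proof of Theorem 5.3

Take $\Omega_0$ from Lemma A.2. In case (R), apply Theorem 5.1 with $\Phi=\{\phi\}$. It remains to treat $\phi_0\in\Omega_0$ in case (O).

*Upper bound.* Choose states $x_1,\dots,x_p$ successively, applying (3) to a unit vector orthogonal to the rows already chosen. The matrix with rows $\ell_{x_i}(\phi_0)^\top$ then has determinant at least $c^p$ in absolute value.

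On a fixed neighborhood of $\phi_0$, the critic therefore solves the uniformly invertible system $\ell_{x_i}^\top\theta=r_{x_i}$, whose coefficients are bounded in $C^3$. Hence $J$ is bounded in $C^3$ there.

The undiscounted reward accumulated up to an independent $\operatorname{Exp}(\beta)$ time is unbiased for $J$ and has bounded variance. Central differences of averages of these samples, with spacing $t$, have mean-squared error
$$C\{t^4+(Tt^2)^{-1}\}.\tag{12}$$
Take $t=T^{-1/6}$.

*Lower bound.* Normalize $I(\phi_0)=0$. After a cutoff, we may assume that $\iota\in C_c^\infty$ and that $I(\phi)=\iota(x,\mu_\phi(x))$ on a product of balls $Q\times U$.

Choose a nonzero $v\in C_c^\infty(Q)$ with $v\ge0$ and $|\partial_1v|\le1/2$. Let $\mathcal L_0=-x^\top\nabla+\frac12\sum_i\partial_i^2$. Use features $f=(x_1,v)$, reward $r=(\beta+1)x_1$, identity diffusion, and drifts
$$b_\pm(x,a)=-x+\frac{y\,(\beta-\mathcal L_0)v(x)}{1+y\,\partial_1v(x)}\,\mathbf e_1,\qquad y=F_\pm(\iota(x,a)).$$
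These are uniformly $C^3$-bounded perturbations of an Ornstein–Uhlenbeck drift. They satisfy the regularity and moment conditions for a fixed $K$.

Under $\mu_\phi$ with $\phi\in U$, we have $y=F_\pm(I(\phi))$ on $Q$, and the perturbation vanishes outside $Q$. With this constant value of $y$, substitution gives
$$(\beta-\mathcal L^{\mu_\phi})(x_1+yv)=r.$$
Thus both models belong to $\mathfrak M_3$, and
$$J_\pm(\phi)=\mathbb E_{\nu_0}x_1+F_\pm(I(\phi))\,\mathbb E_{\nu_0}v .$$

Their gradients at $\phi_0$ differ by $2t^2(\mathbb E_{\nu_0}v)\nabla I(\phi_0)$, while their drifts differ by at most $Ct^3$. Lemma D.1 with $t=cT^{-1/6}$ gives risk at least $c'T^{-2/3}$. ∎

### D.2 Sharpness in Corollary 5.2

Let $d_s=3$, $\nu_0=N(0,I_3/2)$, and $\mu_\phi(x)=\phi_1x_1+\phi_2x_2$. Take $\Phi=[-1,1]^2$ and $U=(-2,2)^2$, and let $f$ list the monomials of degree at most two. Every parameter is rigid by Proposition 2.3. Consider
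$$dX_t=(\omega\,\mathbf e_1+F(A_t)\mathbf e_3-X_t)\,dt+dW_t.\tag{13}$$

First take $F=0$ and $\omega=\pm\frac14T^{-1/2}$. The operator $\beta-\mathcal L$ is invertible on quadratic polynomials, so the critic is exact for every quadratic reward.

Under the normalized discounted occupation law, $x_1$ has mean $m_1=\omega/(\beta+1)$. Its second moment $m_2\in[\frac12,1]$ does not depend on the sign of $\omega$.

For $r=a$, we have $\beta J=m_1\phi_1$. The two gradients differ by $2|m_1|/\beta$, and the two return losses sum to $2|m_1|/\beta$ at every $\phi\in\Phi$. Lemma D.1 gives the lower bounds $c/T$ for gradient estimation and $cT^{-1/2}$ in (a).

For $r=a-a^2/2$, we have
$$\beta J=m_1\phi_1-\tfrac12m_2\phi_1^2-\tfrac14\phi_2^2,$$
with interior maximizer $\phi^*=(m_1/m_2,0)$. For $\lambda=\beta$, the projected ascent map is a $\frac12$-contraction fixing $\phi^*$. Hence
$$|\mathcal G_\lambda(\phi)|^2\asymp|\phi-\phi^*|^2\asymp J^*-J(\phi),$$
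and gradient dominance holds with fixed constants. The two maximizers are at least $cT^{-1/2}$ apart. Lemma D.1 gives $c/T$ in (b) and (c). ∎

### D.3 Proof of Corollary 5.4

*Upper bound.* Let $J^\sharp=(\mathbb E_{\nu_0}f)^\top\theta^\sharp$, where $\theta^\sharp$ is the comparator of Section C.3 for an exponent $\delta'$. Near $\phi$, the difference $J-J^\sharp$ is $O(\varepsilon^{1-\delta'})$ and is bounded in $C^3$. The Landau–Kolmogorov inequality gives
$$|\nabla J(\phi)-\nabla J^\sharp(\phi)|\le C\varepsilon^{2(1-\delta')/3}.$$
For small $\delta'$, this and (11) give risk at most $C(T^{-1}+\varepsilon^{4/3-\delta})$. The estimator in (12) gives $CT^{-2/3}$. Use whichever bound is smaller.

*Lower bound.* The term $T^{-1}$ follows from Section D.2. For $\varepsilon>0$, take (13) with $\omega=1$, $r=x_3$, and $F=F_\pm$, where
$$t^3=\min\{\varepsilon,\tfrac14T^{-1/2}\}.$$
The critic $x_3/(\beta+1)$ has Bellman residual at most $t^3\le\varepsilon$. Moreover,
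$$J_\pm(\phi)=\frac1{\beta+1}\,\mathbb E\int_0^\infty e^{-\beta u}F_\pm(\phi_1X_{u,1}+\phi_2X_{u,2})\,du .$$
The first two state coordinates are Gaussian and do not depend on $\phi$. So $J_\pm$ is uniformly bounded in $C^3$, and both models lie in $\mathfrak C_\varepsilon$ for a fixed $K$.

Their gradients at zero differ by $2t^2/\{\beta(\beta+1)^2\}$. Lemma D.1 gives risk at least $ct^4$, which is of order $\min\{\varepsilon^{4/3},T^{-2/3}\}$. ∎

## E RELATED WORK AND METHODOLOGICAL CONNECTIONS

**Deterministic policy gradients.** The closest work is the AdvG paper, from which we take the formulation, the budget, per-cell randomization, and the testing argument. The exponent $2/3$ also appears in noisy differentiation (Lam et al., 2020) and zeroth-order optimization (Yu et al., 2024). Kallus and Uehara (2020) obtain nonparametric rates for deterministic policies from logged data. Recent continuous-time results concern fitted value learning (Mou, 2026), policy-gradient convergence from discrete data (Hernandez et al., 2026), and regret (Blanchet et al., 2026). We are not aware of an earlier result that derives smoothness of the return, or its estimation rate, from realizability and the geometry of the actor.

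**Consequences of realizability.** Weisz et al. (2023) show that finite-action MDPs with linear action values for all policies reduce to linear MDPs once certain states are skipped. Our hypothesis concerns only state values on an open subset of a finite-dimensional family. Critics that take policy parameters as input appear in Faccio et al. (2021), and kernel norms of Bellman residuals in Feng et al. (2019). Algorithm 1 adds derivatives along neutral directions to these two ideas.

**Geometric and analytic methods.** Rigidity of linear relations along several foliations is a theme of web geometry (Pereira and Pirio, 2015). Timorin (2012) studies the related problem of maps that send lines into hyperplanes. Katok and Spatzier (1994) deduce smoothness from smoothness along bracket-generating foliations. In our problem, each foliation controls only one unknown combination of the components.

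The abelian case of Lemma B.1 is the Nullstellensatz argument behind Korn-type inequalities (Smith, 1970). The reduction to that case parallels Tanaka's (1970) finiteness criterion, and coercive estimates on Carnot groups appear in Isangulova and Vodopyanov (2010). The Bellman equation contributes identity (9), which lets these methods apply to dynamics that are only Lipschitz.
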